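\documentclass{scrartcl}
\addtokomafont{sectioning}{\rmfamily\scshape}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[leqno]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\def\xdag{x^\dagger}
\def\udag{u^\dagger}
\def\ydel{y^\delta}
\def\R{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\cK{\mathcal{K}}
\def\cR{\mathcal{R}}
\def\cD{\mathcal{D}}
\def\dbar{\bar\partial}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Fixed points of the trust region iteration for quasisolutions: limits of reconstruction in two nonlinear inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
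\maketitle

\begin{abstract}
Kaltenbacher, Rendl and Resmerita compute quasisolutions of nonlinear inverse problems through a sequence of quadratic trust region subproblems, and prove local convergence where the Hessian of the Lagrangian is positive definite. For two problems with an $L^2$ constraint we show that this second order condition limits what can be reconstructed, and we locate the limit.

For impedance tomography in the disc, with conductivity $1+x$, we collect over all data and radii the undiscretized fixed points that have a positive multiplier and are locally in $H^1$. Their $L^2$ closure consists exactly of those $x\geq-\frac12$ for which $\dbar G=\partial(x^2)$ has a solution with $|G|\leq2(1+x)(1+2x)$. Such fixed points therefore keep a positive distance from every polygonal inclusion. They can approximate a circular inclusion if and only if its conductivity lies in $[\frac12,1+\sqrt2]$.

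We also treat the cubic integral equation on which the method was tested, with noise level $\delta$, piecewise constants on $n\geq C\delta^{-1/2}$ cells, a source condition and the discrepancy principle. If the solution has amplitude below $1/\sqrt{30}$, some attracting fixed point has error $O(\sqrt\delta)$. Above this amplitude every fixed point has error at least $c\min\{1,n\delta\}$.
\end{abstract}

\section{Introduction}
Let a solution $\xdag$ of the nonlinear equation
\begin{equation}\label{Fxy}
F(x)=y
\end{equation}
be sought from data $\ydel$ with $\|\ydel-y\|\leq\delta$, where $F$ maps a subset $\cD$ of $X=L^2$ to a Hilbert space $Y$. A quasisolution in a finite dimensional subspace $X_n$ is a global minimizer of
\begin{equation}\label{Ivanov}
\min_{x\in X_n\cap\cD}\ r^\delta(x)=\tfrac12\|F(x)-\ydel\|^2\quad\mbox{ s.t. }\ \|x\|^2\leq\rho\,,
\end{equation}
cf.\ \cite{Ivanov62,KK18,SeidmanVogel89}. Kaltenbacher, Rendl and Resmerita \cite{KRR} proposed to compute it by the iteration
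\begin{equation}\label{iter}
x^{k+1}\in\mbox{argmin}\{q^k(x)\,:\,x\in X_n\,,\ \|x\|^2\leq\rho\}\,,
\end{equation}
in which $q^k$ is the second order Taylor polynomial of $r^\delta$ at $x^k$. The subproblems may be nonconvex and are solved globally by the method of \cite{RW97}.

The analysis in \cite{KRR} has two parts. Quasisolutions converge as $\delta\to0$ if $F$ is weakly sequentially closed. The iteration converges locally and quadratically if
\begin{equation}\label{posdef}
{r^\delta}''(x)+\lambda I\ \mbox{ is positive definite}
\end{equation}
at the minimizer $x$, where $\lambda$ is the Lagrange multiplier. The numerical test in \cite{KRR} concerns the operator
\begin{equation}\label{test}
F(x)(t)=\int_0^t\bigl(x(s)+10x(s)^3\bigr)\,ds\,,\qquad X=Y=L^2(0,1)\,,
\end{equation}
for which \eqref{posdef} is observed throughout the computation. This operator is not weakly sequentially closed. One may therefore hope that the points to which \eqref{iter} converges regularize \eqref{Fxy} well beyond the setting in which global minimizers are known to do so.

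We determine how far this hope is justified in two cases. A limit of \eqref{iter} satisfies a first order condition and the semidefinite version of \eqref{posdef}. We call any solution of this system a fixed point, and ask which $\xdag$ can be approximated by fixed points. For a bounded injective linear operator there is no restriction: as the data vary, the undiscretized fixed points with $\lambda>0$ fill the dense set $F^*(Y)$.

Our main result, Theorem~\ref{th:main}, concerns impedance tomography in the unit disc $\Omega$ with conductivity $1+x$. The forward operator is again injective \cite{AP06}. Nevertheless, the undiscretized fixed points with $\lambda>0$ that belong to $H^1_{\rm loc}$, taken over all data, have the $L^2$ closure
\begin{equation}\label{K}
\cK=\bigl\{x\in L^2(\Omega)\,:\ x\geq-\tfrac12\,,\ \ \exists G\in L^1(\Omega;\CC):\ \dbar G=\partial(x^2)\,,\ |G|\leq\Gamma(x)\bigr\}\,.
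\end{equation}
Here $\partial,\dbar=\frac12(\partial_1\mp i\partial_2)$ are taken in the sense of distributions, and
\[
\Gamma(s)=2(1+s)(1+2s)\,.
\]
Thus $\dist(\xdag,\cK)$ is a lower bound for the error of these fixed points which holds even for exact data, and it is the best lower bound that is valid for all data. It is positive for every polygonal inclusion, whatever the contrast. Two restrictions should be noted. Of the conditions in \eqref{K}, only $x\geq-\frac12$ is proved without the $H^1_{\rm loc}$ assumption. Moreover, elements of $\cK$ are approximated with suitably chosen data, and we do not claim convergence for every family of noisy data.

For \eqref{test} we obtain a fully discrete result, Theorem~\ref{th:test}, which has neither restriction. Under a source condition, the hope expressed above comes true for $\|\xdag\|_\infty<1/\sqrt{30}$, although the quasisolutions themselves tend to zero on fine grids. It fails for $\|\xdag\|_\infty>1/\sqrt{30}$.

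Neither operator is weakly sequentially closed in $L^2$, so there is no conflict with the theorems of \cite{KRR}. For impedance tomography this is a familiar consequence of homogenization, cf.\ \cite{KV87,Rondi15}, and convergence proofs such as \cite{FR21,JM12} use Sobolev or total variation penalties instead. These works concern global minimization. We are not aware of an earlier description of the set of second order stationary points.

\section{Fixed points of the trust region iteration}\label{sec:fix}
In both problems $\cD$ is open in $L^\infty$, and $F$ is smooth with respect to the $L^\infty$ norm. Unmarked norms are those of $L^2$ and $Y$. Given a subspace $W\subseteq L^\infty$, we call $x\in W\cap\cD$ a \emph{fixed point on $W$} with multiplier $\lambda\geq0$ if for all $w\in W$
\begin{align}
{r^\delta}'(x)w+\lambda\langle x,w\rangle&=0\,,\label{FO}\\
{r^\delta}''(x)w^2+\lambda\|w\|^2&\geq0\,.\label{SO}
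\end{align}
It is \emph{stable} if the left hand side of \eqref{SO} is at least $\kappa\|w\|^2$ for some $\kappa>0$. For $W=X_n$ this is \eqref{posdef}. The undiscretized case is $W=L^\infty$. The terminology is explained by the following lemma. Its second part is the local convergence result of \cite{KRR}, and we include a proof to show that global minimality is not needed.

\begin{lemma}\label{lem:fix}
(a) If $\rho>0$ and the iterates \eqref{iter} converge to $x\in\cD$, then $x$ is a fixed point on $X_n$.\\
(b) If $x$ is a stable fixed point on $X_n$, then \eqref{iter} with $\rho=\|x\|^2$ converges locally and quadratically to $x$.
\end{lemma}
\begin{proof}
(a) Passing to the limit in \eqref{iter} shows that $x$ minimizes the Taylor polynomial at $x$ over the ball. A global solution of a quadratic trust region problem satisfies \eqref{FO}, \eqref{SO} with some $\lambda\geq0$, see \cite{Sorensen82}.

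(b) Let $d=x^{k+1}-x$ and $e=\|x^k-x\|$, and let $L$ be a local Lipschitz constant of ${r^\delta}''$ on $X_n$. By \eqref{FO},
\[
0\geq q^k(x^{k+1})-q^k(x)+\tfrac\lambda2\bigl(\|x^{k+1}\|^2-\|x\|^2\bigr)
\geq-\tfrac L2e^2\|d\|+\tfrac12(\kappa-Le)\|d\|^2\,.
\]
Hence $\|d\|\leq Le^2/(\kappa-Le)$ for small $e$.
\end{proof}

\section{Reconstructible conductivities in impedance tomography}\label{sec:eit}
Let $\Omega\subset\R^2\cong\CC$ be the unit disc, let $\sigma=1+x$, and let $\cD$ consist of the real $x\in L^\infty(\Omega)$ with $\mbox{ess\,inf}\,\sigma>0$. We apply the voltages $f_{2m-1}=m^{-2}\cos m\vartheta$ and $f_{2m}=m^{-2}\sin m\vartheta$, $m\geq1$, and denote by $u_j\in H^1(\Omega)$ the solution of
\begin{equation}\label{pde}
\nabla\cdot(\sigma\nabla u)=0
\end{equation}
with trace $f_j$. The data are the matrix entries of the Dirichlet-to-Neumann map,
\[
F(x)_{jl}=\int_\Omega\sigma\nabla u_j\cdot\nabla u_l\,,
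\]
and $Y$ is the space of real symmetric matrices with square summable entries.

Let $\Pi$ be the orthogonal projection of $L^2(\Omega)^2$ onto $\sigma^{1/2}\nabla H_0^1(\Omega)$, and let $b_j=\sigma^{-1/2}\nabla u_j$. The derivative $\dot u_j\in H_0^1(\Omega)$ of $u_j$ in a direction $w\in L^\infty$ solves $\nabla\cdot(\sigma\nabla\dot u_j+w\nabla u_j)=0$, that is, $\sigma^{1/2}\nabla\dot u_j=-\Pi(wb_j)$. Consequently
\begin{equation}\label{deriv}
(F'(x)w)_{jl}=\int_\Omega w\nabla u_j\cdot\nabla u_l\,,\qquad
(F''(x)w^2)_{jl}=-2\int_\Omega\sigma\nabla\dot u_j\cdot\nabla\dot u_l\,.
\end{equation}
As long as $\sigma$, $1/\sigma$ and $w$ stay bounded, these entries and those of $F(x)$ are dominated by the square summable array $C\|f_j\|_{H^{1/2}}\|f_l\|_{H^{1/2}}$. Entrywise convergence then implies convergence in $Y$.

With $p\in Y$ we associate the fields
\[
T_p=\sum_{j,l}p_{jl}\nabla u_j\nabla u_l^T\,,\qquad
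G_p=-8\sigma\sum_{j,l}p_{jl}\,\partial u_j\,\partial u_l=-2\sigma\,(T_{p,11}-T_{p,22}-2iT_{p,12})\,,
\]
where the series converge absolutely in $L^1$, and the quadratic form
\[
Q_p(w)=\|w\|^2+2\sum_{j,l}p_{jl}\langle\Pi(wb_j),\Pi(wb_l)\rangle\,.
\]
If $\lambda>0$ and the data are written as $\ydel=F(x)+\lambda p$, then \eqref{FO}, \eqref{SO} on $W=L^\infty$ read
\begin{equation}\label{optsys}
\tr T_p=x\,,\qquad \forall w\in L^\infty:\quad\|F'(x)w\|^2+\lambda Q_p(w)\geq0\,.
\end{equation}
The eigenvalues of $T_p$ are $\frac12\tr T_p\pm|G_p|/(4\sigma)$. Under the first condition in \eqref{optsys} we thus have
\begin{equation}\label{eig}
\lambda_{\min}\bigl(T_p+\tfrac\sigma2I\bigr)=\frac{\Gamma(x)-|G_p|}{4\sigma}\,.
\end{equation}

We denote by $\cR$ the set of all $x\in\cD\cap H^1_{\rm loc}(\Omega)$ that are, for some $\ydel\in Y$, fixed points on $L^\infty$ with positive multiplier. The subset $\cR_0$ consists of the polynomials that are, for some $\ydel\in Y$, stable fixed points on $L^\infty$ with positive multiplier.

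\subsection{A necessary condition}
As in \cite{BU97}, we write \eqref{pde} as a first order system for $\psi=\sigma^{1/2}(\partial u,\dbar u)$:
\begin{equation}\label{dirac}
\dbar\psi_1=a_1\psi_2\,,\quad\partial\psi_2=a_2\psi_1\,,\qquad a_1=-\frac{\partial\sigma}{2\sigma}\,,\quad a_2=-\frac{\dbar\sigma}{2\sigma}\,.
\end{equation}
For two solutions we set $[\psi,\tilde\psi]=\psi_1\tilde\psi_2+\psi_2\tilde\psi_1=\frac\sigma2\nabla u\cdot\nabla\tilde u$. The product rule gives
\begin{equation}\label{hopf}
\dbar(\psi_1\tilde\psi_1)=a_1[\psi,\tilde\psi]\,,\qquad\partial(\psi_2\tilde\psi_2)=a_2[\psi,\tilde\psi]\,,
\end{equation}
which is the classical energy-momentum identity in complex form.

\begin{proposition}\label{prop:nec}
Every fixed point $x$ on $L^\infty$ with positive multiplier satisfies $x\geq-\frac12$ almost everywhere. Moreover, $\cR\subseteq\cK$, and $\cK$ is closed in $L^2(\Omega)$.
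\end{proposition}
\begin{proof}
Let $\xi\in\R^2$ be a unit vector and $c_k(z)=\cos(k\,\xi\cdot z)$. We claim that for all $b\in L^2(\Omega)^2$
\begin{equation}\label{osc}
\|\Pi(c_kb)-c_k(b\cdot\xi)\xi\|\to0\quad\mbox{ as }k\to\infty\,.
\end{equation}
By linearity and density it suffices to treat $b=\sigma^{1/2}\phi\,\xi$ and $b=\sigma^{-1/2}\phi\,\xi^\perp$ with $\phi\in C_c^\infty(\Omega)$. Put $s_k=k^{-1}\phi\sin(k\,\xi\cdot z)$. Up to an error $O(1/k)$, the field $c_kb$ equals $\sigma^{1/2}\nabla s_k$ in the first case and $\sigma^{-1/2}(\nabla s_k)^\perp$ in the second. These fields lie in the range and in the kernel of $\Pi$, respectively, which proves \eqref{osc}.

Now insert $w_k=1_Ec_k$ into \eqref{optsys}, where $E\subseteq\Omega$ is measurable. The Riemann--Lebesgue lemma, \eqref{osc} and dominated convergence of the sums yield
\[
F'(x)w_k\to0\,,\qquad Q_p(w_k)\to\int_E\Bigl(\frac12+\frac{T_p\xi\cdot\xi}{\sigma}\Bigr)\,.
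\]
Varying $E$, and $\xi$ in a countable dense set, we find $T_p+\frac\sigma2I\geq0$ almost everywhere. Taking the trace gives $1+2x\geq0$, and \eqref{eig} gives $|G_p|\leq\Gamma(x)$.

Suppose in addition that $x\in H^1_{\rm loc}$. By Poincar\'e's inequality, $\sigma$ locally has vanishing mean oscillation. For such coefficients, solutions of \eqref{pde} satisfy $\|\nabla u\|_{L^q(\Omega_0)}\leq C(q,\Omega_0,\sigma)\|\nabla u\|$ for all $q<\infty$ and $\Omega_0\Subset\Omega$, see \cite{DiFazio96}. From $\Delta u_j=-\nabla\log\sigma\cdot\nabla u_j$ we get $u_j\in W^{2,3/2}_{\rm loc}$, which justifies \eqref{dirac} and \eqref{hopf}. The estimate with $q=4$ shows that the series for $T_p$ and $G_p$ converge in $L^2_{\rm loc}$. We may therefore sum \eqref{hopf} and obtain
\[
\dbar G_p=-8a_1\,\tfrac\sigma2\tr T_p=2x\,\partial x=\partial(x^2)\,.
\]
Hence $x\in\cK$.

Finally let $x_k\in\cK$ converge to $x$ in $L^2$, and write the associated fields as $G_k=m_k\Gamma(x_k)$ with $|m_k|\leq1$. A subsequence of $m_k$ has a weak-$*$ limit $m$, and $\Gamma(x_k)\to\Gamma(x)$ in $L^1$. The field $G=m\Gamma(x)$ then shows that $x\in\cK$.
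\end{proof}

\subsection{Construction of stable fixed points}
The first condition in \eqref{optsys} is the source condition $x=F'(x)^*p$. For a converse to Proposition~\ref{prop:nec} we have to solve it exactly, and to prescribe $G_p$ at the same time. We write polynomials on $\R^2$ in the variables $z$ and $\zeta=\bar z$, and then regard $z$ and $\zeta$ as independent. A real polynomial $x$ will be called \emph{admissible} if $\sigma=1+x$ is positive on $\overline\Omega$ and has no zero in the bidisc $\{|z|\leq2,\,|\zeta|\leq2\}\subset\CC^2$.

\begin{lemma}\label{lem:source}
Let $x$ be admissible.\\
(a) For every real polynomial $P$ there is $p\in Y$ with $\sum|p_{jl}|<\infty$ and $\sigma\tr T_p=P$.\\
(b) For every complex polynomial $G$ with $\dbar G=\partial(x^2)$ there is $p\in Y$ with $\sum|p_{jl}|<\infty$, $\tr T_p=x$ and $G_p=G$.
\end{lemma}
\begin{proof}
\emph{Step 1: special solutions.} We consider \eqref{dirac} in the bidisc, with $\partial=\partial_z$ and $\dbar=\partial_\zeta$. Let $I_z$ and $I_\zeta$ denote integration from $0$ in the respective variable. For integers $\mu,\nu\geq0$ the equations
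\[
\begin{aligned}
\varphi_1^\mu&=z^\mu+I_\zeta(a_1\varphi_2^\mu)\,,&\qquad\varphi_2^\mu&=I_z(a_2\varphi_1^\mu)\,,\\
\chi_1^\nu&=I_\zeta(a_1\chi_2^\nu)\,,&\chi_2^\nu&=\zeta^\nu+I_z(a_2\chi_1^\nu)
\end{aligned}
\]
determine unique formal power series, by recursion on the total degree. Both $\varphi^\mu$ and $\chi^\nu$ solve \eqref{dirac}, and
\begin{equation}\label{axes}
\varphi_1^\mu(z,0)=z^\mu\,,\quad\varphi_2^\mu(0,\zeta)=0\,,\quad\chi_1^\nu(z,0)=0\,,\quad\chi_2^\nu(0,\zeta)=\zeta^\nu\,.
\end{equation}
For $\varepsilon>0$ define weights by $\omega_0=1$ and $\omega_{\mu+1}=\omega_\mu\min\{2,\varepsilon(\mu+1)\}$. For $c=\sum c_{\mu\nu}z^\mu\zeta^\nu$ let
\[
\begin{aligned}
|c|_0&=\sum|c_{\mu\nu}|\,2^\mu2^\nu\,,&\qquad|c|_1&=\sum|c_{\mu\nu}|\,\omega_\mu2^\nu\,,\\
|c|_2&=\sum|c_{\mu\nu}|\,2^\mu\omega_\nu\,,&|c|_3&=\sum|c_{\mu\nu}|\,\omega_\mu\omega_\nu\,.
\end{aligned}
\]
For each $\varepsilon$ these four norms are equivalent and define the same Banach algebra $\mathcal A$. It contains $a_1$ and $a_2$, which are holomorphic near the closed bidisc. Since $\omega_{\mu+\mu'}\leq\omega_\mu2^{\mu'}$, we have
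\begin{equation}\label{prod}
|c\tilde c|_1\leq|c|_0|\tilde c|_1\,,\qquad|c\tilde c|_2\leq|c|_0|\tilde c|_2\,,\qquad|c\tilde c|_3\leq|c|_1|\tilde c|_2\,.
\end{equation}
With respect to $|\cdot|_1$, the operator $I_z$ has norm at most $\varepsilon$, and $I_\zeta$ has norm at most $2$. With respect to $|\cdot|_2$ their roles are exchanged. For small $\varepsilon$ the equations $\varphi_1^\mu=z^\mu+I_\zeta a_1I_za_2\varphi_1^\mu$ and $\chi_2^\nu=\zeta^\nu+I_za_2I_\zeta a_1\chi_2^\nu$ can thus be solved by Neumann series. This gives, with $C$ independent of $\varepsilon,\mu,\nu$,
\begin{equation}\label{small}
|\varphi_1^\mu-z^\mu|_1+|\varphi_2^\mu|_1\leq C\varepsilon\,\omega_\mu\,,\qquad
|\chi_1^\nu|_2+|\chi_2^\nu-\zeta^\nu|_2\leq C\varepsilon\,\omega_\nu\,.
\end{equation}

\emph{Step 2: expansion in products.} By \eqref{prod} and \eqref{small} we can fix $\varepsilon$ such that
\[
\bigl|[\varphi^\mu,\chi^\nu]-z^\mu\zeta^\nu\bigr|_3\leq\tfrac12\,|z^\mu\zeta^\nu|_3\quad\mbox{ for all }\mu,\nu\,.
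\]
As $|\cdot|_3$ is a weighted $\ell^1$ norm, the linear map $z^\mu\zeta^\nu\mapsto[\varphi^\mu,\chi^\nu]$ is within distance $\frac12$ of the identity of $\mathcal A$, and hence invertible. Every element of $\mathcal A$ is therefore of the form $\sum\gamma_{\mu\nu}[\varphi^\mu,\chi^\nu]$ with $\sum|\gamma_{\mu\nu}|\,|\varphi^\mu|_0|\chi^\nu|_0<\infty$.

Let polynomials $A(z,\zeta)$, $\sum\alpha_\mu z^\mu$ and $\sum\beta_\nu\zeta^\nu$ be given. Take the two pairs of solutions $(\sum\alpha_\mu\varphi^\mu,\varphi^0)$ and $(\sum\beta_\nu\chi^\nu,\chi^0)$, subtract their brackets from $A$, and expand the remainder as just described. This produces a sequence of pairs $(\psi^k,\tilde\psi^k)$ of solutions with $\sum_k|\psi^k|_0|\tilde\psi^k|_0<\infty$ and $\sum_k[\psi^k,\tilde\psi^k]=A$. By \eqref{hopf} and \eqref{axes}, the sums $E_1=\sum_k\psi_1^k\tilde\psi_1^k$ and $E_2=\sum_k\psi_2^k\tilde\psi_2^k$ satisfy
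\begin{equation}\label{E}
\partial_\zeta E_1=a_1A\,,\quad E_1(z,0)=\sum\alpha_\mu z^\mu\,,\qquad
\partial_zE_2=a_2A\,,\quad E_2(0,\zeta)=\sum\beta_\nu\zeta^\nu\,.
\end{equation}

\emph{Step 3: return to the disc.} If $\psi\in\mathcal A^2$ solves \eqref{dirac}, then the form $\sigma^{-1/2}(\psi_1\,dz+\psi_2\,d\zeta)$ is closed. It has a holomorphic primitive $U$ in the open bidisc with $|U|\leq C|\psi|_0$, and $U(z,\bar z)$ is a complex valued solution of \eqref{pde} for $|z|<2$. On the unit circle this solution agrees with $U(z,1/z)$, which is holomorphic for $\frac12<|z|<2$. Its $m$-th Fourier coefficient is therefore at most $C2^{-|m|}|\psi|_0$ in modulus. Hence $\nabla U=\sum_jd_j\nabla u_j$ in $\Omega$, with $\sum_j|d_j|\leq C|\psi|_0$.

Let $d^k$ and $\tilde d^k$ be these coefficient sequences for $\psi^k$ and $\tilde\psi^k$, and put
\[
\hat p_{jl}=\tfrac12\sum_k\bigl(d_j^k\tilde d_l^k+d_l^k\tilde d_j^k\bigr)\,,\qquad
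\hat T=\sum_{j,l}\hat p_{jl}\nabla u_j\nabla u_l^T\,,\qquad p=\mbox{Re}\,\hat p\,.
\]
Then $\sum|p_{jl}|<\infty$ and $T_p=\mbox{Re}\,\hat T$. For $\zeta=\bar z$ we have
\[
\sigma\tr\hat T=2A\,,\quad
\sigma(\hat T_{11}-\hat T_{22}-2i\hat T_{12})=4E_1\,,\quad
\sigma(\hat T_{11}-\hat T_{22}+2i\hat T_{12})=4E_2\,.
\]
The choice $A=P/2$ proves (a). For (b), let $G^*$ be the polynomial that equals $\overline G$ for $\zeta=\bar z$. Take $A=\sigma x/2$ and the initial values $-G(z,0)/8$ and $-G^*(0,\zeta)/8$ in \eqref{E}. Since $a_1A=-\partial_z(x^2)/8$ and $a_2A=-\partial_\zeta(x^2)/8$, it follows that $E_1=-G/8$ and $E_2=-G^*/8$. Thus $\hat T$ is real, $\tr T_p=x$ and $G_p=G$.
\end{proof}

Next we show that the pointwise condition of Proposition~\ref{prop:nec}, in its strict form, implies stability.

\begin{proposition}\label{prop:stable}
Let $x$ be admissible, and let $G$ be a polynomial with $\dbar G=\partial(x^2)$ and $|G|<\Gamma(x)$ on $\overline\Omega$. Let $p$ be as in Lemma~\ref{lem:source}(b).\\
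Then for all sufficiently small $\lambda>0$, $x$ is a stable fixed point on $L^\infty$ with multiplier $\lambda$ for the data $F(x)+\lambda p$. In particular, $x\in\cR_0$.
\end{proposition}
\begin{proof}
We write $\simeq$ for equality up to a compact operator on $L^2$, and denote by $\Pi^0$ the orthogonal projection onto $\nabla H_0^1(\Omega)$. For $m\in C^1(\overline\Omega)$, the identity $m\nabla\phi=\nabla(m\phi)-\phi\nabla m$ and Rellich's theorem give $(I-\Pi^0)m\Pi^0\simeq0$. Together with the adjoint relation this yields $m\Pi^0\simeq\Pi^0m$, which extends to $m\in C(\overline\Omega)$ by uniform approximation. The same identity with $m=\sigma^{\pm1/2}$ gives $(I-\Pi^0)\Pi\simeq0$ and $(I-\Pi)\Pi^0\simeq0$, hence $\Pi\simeq\Pi^0$. Moreover, $\nabla H_0^1$ is orthogonal to its pointwise rotation by $90^\circ$. Bessel's inequality therefore gives
\[
\|\Pi^0(we_1)\|^2+\|\Pi^0(we_2)\|^2\leq\|w\|^2\,,\quad\mbox{ that is, }\quad\Pi_{11}^0+\Pi_{22}^0\leq I\,.
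\]

By Schauder estimates the $b_j$ are continuous on $\overline\Omega$ and uniformly bounded, so $T_p$ is continuous. By \eqref{eig} there is $\kappa\in(0,1)$ such that $2\sigma^{-1}T_p+(1-\kappa)I\geq0$ on $\overline\Omega$. Let $v_1,v_2$ be the columns of the square root of this matrix field, which are continuous. Regarding vector fields as multiplication operators, we obtain
\[
2\sum_{j,l}p_{jl}\,b_j^T\Pi\,b_l\ \simeq\ \sum_{\alpha,\beta=1}^2 2\sigma^{-1}T_{p,\alpha\beta}\,\Pi_{\alpha\beta}^0
\ \simeq\ v_1^T\Pi^0v_1+v_2^T\Pi^0v_2-(1-\kappa)(\Pi_{11}^0+\Pi_{22}^0)\,,
\]
where the series converges in operator norm. Hence there is a compact operator $K$ with
\[
Q_p(w)\geq\kappa\|w\|^2+\langle Kw,w\rangle\,.
\]

We claim that $\|F'(x)w\|^2+\lambda Q_p(w)\geq\frac12\lambda\kappa\|w\|^2$ on $L^\infty$ for all small $\lambda$. Otherwise there are $\lambda_k\to0$ and $w_k\in L^\infty$ with $\|w_k\|=1$ such that
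\[
\lambda_k^{-1}\|F'(x)w_k\|^2+\langle Kw_k,w_k\rangle<-\tfrac\kappa2\,.
\]
Then $F'(x)w_k\to0$, so every weak $L^2$ cluster point of $(w_k)$ is orthogonal to all products $\nabla u_j\cdot\nabla u_l$. By Lemma~\ref{lem:source}(a) it is orthogonal to $P/\sigma$ for every polynomial $P$, and so it vanishes. Thus $w_k\rightharpoonup0$ and $\langle Kw_k,w_k\rangle\to0$, a contradiction.
\end{proof}

\subsection{The closure of the set of fixed points}
It remains to approximate a general element of $\cK$ by such polynomials. We use the Beurling transform
\[
Sh(z)=-\frac1\pi\,\mbox{p.v.}\!\int_{\R^2}\frac{h(z')}{(z-z')^2}\,dA(z')\,.
\]
It is the $\partial$ derivative of the Cauchy transform $\frac1{\pi z}*h$ and satisfies $\dbar Sh=\partial h$, cf.\ \cite[Chapter 4]{AIM09}. It maps $C^1$ functions with support in a fixed compact set continuously into $L^\infty$. If $h$ is bounded, compactly supported and radial, its Cauchy transform is $\frac1{\pi z}\int_{|z'|<|z|}h$. Differentiation gives
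\begin{equation}\label{radial}
Sh(z)=\frac{\bar z}{z}\Bigl(h(z)-\frac1{\pi|z|^2}\int_{|z'|<|z|}h\Bigr)\,.
\end{equation}

\begin{lemma}\label{lem:dense}
The polynomials $x$ that satisfy the hypotheses of Proposition~\ref{prop:stable} for some $G$ are dense in $\cK$ with respect to the $L^2$ norm.
\end{lemma}
\begin{proof}
Let $x\in\cK$, with $G$ as in \eqref{K}. We modify the pair $(x,G)$ four times, always preserving the differential equation.

\emph{Step 1: strict inequality.} For $0<\theta<1$ put $x_0(z)=\theta x(\theta z)$ and $G_0(z)=\theta^2G(\theta z)$ on $\theta^{-1}\Omega$. Then $x_0\geq-\theta/2$ and
\[
|G_0|\leq2(\theta+x_0)(\theta+2x_0)\leq\Gamma(x_0)-2(1-\theta)^2\,.
\]
Moreover, $x_0\to x$ in $L^2(\Omega)$ as $\theta\to1$. Fix $\theta$ and a disc $\Omega'$ with $\Omega\Subset\Omega'\Subset\theta^{-1}\Omega$.

\emph{Step 2: smoothing the modulus.} With a standard mollifier $\varrho_\varepsilon$, define on $\overline{\Omega'}$ the smooth functions
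\[
x_1=(\varrho_\varepsilon*x_0^2+\varepsilon)^{1/2}\,,\qquad G_1=\varrho_\varepsilon*G_0\,.
\]
We have $\Gamma(x_0)\leq\Gamma(|x_0|)$, and $h\mapsto\Gamma(\sqrt h)=2+6\sqrt h+4h$ is concave and increasing. Jensen's inequality thus gives $|G_1|\leq\Gamma(x_1)-2(1-\theta)^2$. As $\varepsilon\to0$, we have $x_1\to|x_0|$ in $L^2$ and almost everywhere, and $G_1\to G_0$ almost everywhere. Almost every point of $N=\{z\in\Omega:x_0(z)<0\}$ therefore lies, for all small $\varepsilon$, in the open set
\[
O=\{z\in\Omega\,:\,x_1(z)<\tfrac12\,,\ |G_1(z)|<\Gamma(-x_1(z))\}\,,
\]
so that $|N\setminus O|\to0$. By Vitali's covering theorem, $N\cap O$ can be approximated in measure by a finite union $E$ of disjoint closed discs contained in $O$. We fix $\varepsilon$ and $E$ such that $x_1(1-2\cdot1_E)$ is as close to $x_0$ in $L^2(\Omega)$ as we wish.

\emph{Step 3: restoring the sign.} Surround the boundary circles of $E$ by disjoint annuli of width $\eta$. Let $s:\R^2\to[-1,1]$ be smooth, equal to $1-2\cdot1_E$ outside the annuli, and radial in each of them. Put
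\[
h=s^2-1\,,\qquad x_2=sx_1\,,\qquad G_2=G_1+S(x_1^2h)\,.
\]
Then $\dbar G_2=\partial(x_2^2)$ in $\Omega'$, and $x_2\to x_1(1-2\cdot1_E)$ in $L^2$ as $\eta\to0$. Formula \eqref{radial}, applied to each annulus, gives $|Sh|\leq|h|+O(\eta)$. Since $x_1^2$ is Lipschitz continuous,
\[
\bigl|S(x_1^2h)(z)-x_1^2(z)Sh(z)\bigr|\leq C\int_{{\rm supp}\,h}\frac{dA(z')}{|z-z'|}=O(\sqrt\eta)\,.
\]
Uniformly on $\overline\Omega$ we thus have
\begin{equation}\label{flip}
|G_2|+x_2^2\leq|G_1|+x_1^2+O(\sqrt\eta)\,.
\end{equation}
Fix a compact neighborhood $E'\subset O$ of $E$. It contains the annuli when $\eta$ is small. Outside $E'$ we have $x_2=x_1$, so \eqref{flip} and Step 2 give $|G_2|<\Gamma(x_2)$ for small $\eta$. On $E'$ we have $x_2\geq-x_1>-\frac12$. The function $\Gamma(t)+t^2=2+6t+5t^2$ is increasing for $t\geq-\frac12$, whence
\[
\Gamma(x_2)+x_2^2\geq\Gamma(-x_1)+x_1^2\geq|G_1|+x_1^2+c\quad\mbox{ on }E'\,,
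\]
with $c>0$ independent of $\eta$. For small $\eta$ we conclude that $|G_2|<\Gamma(x_2)$ on $\overline\Omega$ and $x_2>-\frac12$ on $\overline{\Omega'}$.

\emph{Step 4: polynomials.} Approximate $\log(1+x_2)$ in $C^1(\overline{\Omega'})$ by a real polynomial $P$, and let $1+x_3=\sum_{k=0}^mP^k/k!$. The function $e^P$ has no zeros in $\CC^2$. For large $m$, therefore, $x_3$ is admissible and close to $x_2$ in $C^1(\overline{\Omega'})$. Choose $\phi\in C_c^\infty(\Omega')$ equal to one near $\overline\Omega$. The function $G_3=G_2+S(\phi(x_3^2-x_2^2))$ is uniformly close to $G_2$ and solves $\dbar G_3=\partial(x_3^2)$ near $\overline\Omega$. This equation also has a polynomial solution, and $G_3$ differs from it by a function holomorphic near $\overline\Omega$. Replacing that function by a Taylor polynomial of high degree gives a polynomial solution uniformly close to $G_2$ on $\overline\Omega$. The strict inequality persists if these approximations are accurate enough.
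\end{proof}

\begin{theorem}\label{th:main}
The closures of $\cR_0$ and of $\cR$ in $L^2(\Omega)$ both equal $\cK$. In particular, for every $\xdag\in\cD$,
\[
\inf_{x\in\cR}\|x-\xdag\|=\inf_{x\in\cR_0}\|x-\xdag\|=\dist(\xdag,\cK)\,.
\]
\end{theorem}
\begin{proof}
Proposition~\ref{prop:nec} gives $\overline{\cR_0}\subseteq\overline\cR\subseteq\cK$. Proposition~\ref{prop:stable} and Lemma~\ref{lem:dense} give $\cK\subseteq\overline{\cR_0}$.
\end{proof}

For the discretized iteration this has the following meaning.

\begin{corollary}\label{cor:discrete}
Let $X_n$ be the space of real polynomials of degree at most $n$.\\
(a) For fixed data and arbitrary positive radii, let $x_n$ be a limit of \eqref{iter} in $X_n$, with multiplier $\lambda_n$. Assume that $\lambda_n\geq c$, $c\leq1+x_n\leq C$ and $\|x_n\|_{H^1}\leq C$, with $c,C>0$ independent of $n$. Then $\dist(x_n,\cK)\to0$ as $n\to\infty$.\\
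(b) Every $L^2$ neighborhood of an element of $\cK$ contains a polynomial $x$ with the following property. For suitable data and $\rho=\|x\|^2$, and for every $n\geq\deg x$, condition \eqref{posdef} holds at $x$, and \eqref{iter} converges locally and quadratically to $x$.
\end{corollary}
\begin{proof}
(a) By Lemma~\ref{lem:fix}, $x_n$ is a fixed point on $X_n$. Every subsequence has a further subsequence along which $\lambda_n\to\lambda\in[c,\infty]$ and $x_n\to x\in\cD\cap H^1$, both in $L^2$ and almost everywhere. If $\lambda=\infty$, then \eqref{FO} with $w=x_n$ gives $x=0\in\cK$. Let $\lambda<\infty$. By the energy estimate and dominated convergence, $\nabla u_j$ and $\nabla\dot u_j$ converge in $L^2$ whenever $\sigma$, $1/\sigma$ and $w$ converge boundedly almost everywhere. In view of \eqref{deriv}, conditions \eqref{FO} and \eqref{SO} pass to the limit for polynomial $w$, and then extend to all $w\in L^\infty$. Hence $x\in\cR\subseteq\cK$.

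(b) An element of $\cR_0$ is a stable fixed point on every $X_n$ that contains it. Now apply Theorem~\ref{th:main} and Lemma~\ref{lem:fix}(b).
\end{proof}

\begin{remark}
Testing a second variation with oscillating coefficients, as in \eqref{osc}, is a standard device in small amplitude homogenization, cf.\ \cite{Tartar90}. The passage to two independent complex variables and to Volterra equations is Vekua's \cite{Vekua67}. The use of products of gradients to prove injectivity of the linearization goes back to Calder\'on \cite{Calderon80}, and the estimate of $Q_p$ is an inequality of G{\aa}rding type. Density of the products would not suffice for our argument, which needs the exact representation, with control of the whole matrix field $T_p$, given in Lemma~\ref{lem:source}.
\end{remark}

\subsection{Inclusions}
We now evaluate the criterion for inclusions of conductivity $1+t>0$ in the background $1$.

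\begin{example}[polygons]
Let $P\Subset\Omega$ be a polygon and $t\neq0$. We show that
\[
\dist(t1_P,\cK)>0\,.
\]
Otherwise $t1_P\in\cK$, since $\cK$ is closed. The associated $G$ is bounded and $G-t^2S1_P$ is holomorphic in $\Omega$, so $S1_P$ is locally bounded in $\Omega$. On the other hand, Green's formula gives for $z\notin\overline P$
\[
S1_P(z)=\frac{i}{2\pi}\oint_{\partial P}\frac{d\overline{z'}}{z'-z}\,.
\]
On an edge with direction $e^{i\vartheta}$ we have $d\overline{z'}=e^{-2i\vartheta}dz'$. Near a vertex $z_0$ with incoming and outgoing directions $e^{i\vartheta_-}$ and $e^{i\vartheta_+}$ it follows that
\[
S1_P(z)=\frac i{2\pi}\bigl(e^{-2i\vartheta_-}-e^{-2i\vartheta_+}\bigr)\log|z-z_0|+O(1)\,.
\]
This is unbounded because the two edges are not parallel.
\end{example}

\begin{example}[discs]
Let $B\Subset\Omega$ be a disc with center $z_0$ and radius $R$. Then
\[
t1_B\in\cK\quad\Longleftrightarrow\quad-\tfrac12\leq t\leq\sqrt2\,.
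\]
Indeed, by \eqref{radial} the field $G=t^2S1_B$ vanishes in $B$ and has modulus at most $t^2$ outside, while $\Gamma(0)=2$. This proves sufficiency.

For necessity, let $r=|z-z_0|$ and let $\beta>1$ be such that $A=\{R<r<\beta R\}\Subset\Omega$. Let $\phi(r)$ equal $1$ on $B$, $\log(\beta R/r)/\log\beta$ on $A$, and $0$ elsewhere. The Lipschitz function $v=(z-z_0)\phi(r)$ satisfies $\partial v=\phi+\frac12r\phi'$ and $|\dbar v|=\frac12r|\phi'|$. For any $x\in\cK$, the identity $\int x^2\partial v=\int G\,\dbar v$ therefore gives
\begin{equation}\label{annulus}
2\log\beta\int_Bx^2\leq\int_A(2+6x+5x^2)\,.
\end{equation}
For $x=t1_B$ this reads $t^2\leq(\beta^2-1)/\log\beta$, and $\beta\to1$ yields $t^2\leq2$.

Inequality \eqref{annulus} also makes the error bound explicit. Suppose that $\beta=2$ is allowed. From $2+6x+5x^2\leq5(|x|+\frac23)^2$, $|A|=3|B|$ and $2\log2>\frac54$ we get
\[
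\|x\|_{L^2(B)}\leq2\|x\|_{L^2(A)}+\tfrac4{\sqrt3}|B|^{1/2}\,.
\]
For $t>0$ it follows that $(t-\frac4{\sqrt3})|B|^{1/2}\leq\|x-t\|_{L^2(B)}+2\|x\|_{L^2(A)}\leq\sqrt5\,\|x-t1_B\|$, that is,
\[
\frac{\dist(t1_B,\cK)}{\|t1_B\|}\geq\frac1{\sqrt5}\Bigl(1-\frac4{\sqrt3\,t}\Bigr)\,.
\]
For $t\geq10$, every element of $\cR$ thus has a relative error of more than one third.
\end{example}

\section{The test equation}\label{sec:test}
We return to \eqref{test} and write $F(x)=Vg(x)$ on $\cD=L^\infty(0,1)$, where $g(s)=s+10s^3$ and $(Vu)(t)=\int_0^tu$. The space $X_n$ consists of the piecewise constant functions on $n$ equal cells, and $P_n$ is the orthogonal projection onto it. Integrals are evaluated exactly, whereas the computations in \cite{KRR} use a trapezoidal rule on one fixed grid. We assume that
\begin{equation}\label{sc}
\xdag\in H^1(0,1)\,,\qquad\xdag(1)=0\,,\qquad\xdag\neq0\,.
\end{equation}
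This implies the source condition $\xdag=F'(\xdag)^*v^\dagger$ with $v^\dagger=-(\xdag/g'(\xdag))'\in L^2$. The discrepancy principle is imposed in the form
\begin{equation}\label{dp}
\tau_1\delta\leq\|F(x)-\ydel\|\leq\tau_2\delta\,,\qquad1<\tau_1\leq\tau_2\,.
\end{equation}
Our $\delta$ bounds the norm of the noise, while in \cite{KRR} it bounds the misfit $\frac12\|y-\ydel\|^2$.

It is convenient to use the variables $u=g(x)$ and $h=g'(x)w$, the residual $e=\ydel-Vu$, and the function $\Psi(u)=\frac12g^{-1}(u)^2$. Its derivatives are
\begin{equation}\label{Psi}
\Psi'(g(s))=\frac s{1+30s^2}\,,\qquad\Psi''(g(s))=\frac{1-30s^2}{(1+30s^2)^3}\,.
\end{equation}
For $\udag=g(\xdag)$ we have $\Psi'(\udag)=V^*v^\dagger$. Since $X_n$ is closed under pointwise operations, \eqref{FO} and \eqref{SO} on $X_n$ are equivalent to
\begin{align}
\forall h\in X_n:\quad&\langle e,Vh\rangle=\lambda\langle\Psi'(u),h\rangle\,,\label{FOt}\\
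\forall h\in X_n:\quad&\|Vh\|^2+\lambda\int_0^1\Psi''(u)h^2\geq0\,.\label{SOt}
\end{align}
To see that the left hand sides of \eqref{SO} and \eqref{SOt} agree, eliminate $\langle e,F''(x)w^2\rangle$ by applying \eqref{FOt} to $g''(x)w^2\in X_n$.

\begin{theorem}\label{th:test}
Assume \eqref{sc}. There are constants $c,C,N,\delta_0>0$, depending only on $\xdag,\tau_1,\tau_2$, such that the following holds for $0<\delta\leq\delta_0$, $n^2\delta\geq N$ and all data with $\|\ydel-y\|\leq\delta$.\\
(a) If $\|\xdag\|_\infty<1/\sqrt{30}$, there is a stable fixed point $x$ on $X_n$ that satisfies \eqref{dp} and
\[
\|x-\xdag\|\leq C\sqrt\delta\,.
\]
(b) If $\|\xdag\|_\infty>1/\sqrt{30}$, every fixed point $x$ on $X_n$ that satisfies \eqref{dp} obeys
\[
c\min\{1,n\delta\}\leq\|x-\xdag\|\leq Cn\delta\,.
\]
(c) If $n\delta\geq N$, every global minimizer $x$ of \eqref{Ivanov} that satisfies \eqref{dp} obeys $\|x\|^2\leq C(n\delta)^{-1/3}$.
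\end{theorem}
\begin{proof}
The generic constants $c,C$ below do not depend on $N\geq1$. Let $u_n=P_n\udag$. Since $\udag\in H^1$ and $V(u_n-\udag)$ vanishes at the grid points, we have $\|u_n-\udag\|\leq C/n$ and $\|V(u_n-\udag)\|\leq C/n^2$. For large $N$ this gives $\|Vu_n-\ydel\|\leq\frac{1+\tau_1}2\delta$. Every $u\in X_n$ with $\tau_1\delta\leq\|e\|\leq\tau_2\delta$ therefore satisfies
\begin{equation}\label{basic}
\langle e,V(u_n-u)\rangle\geq c\delta^2\,,\qquad\|V(u_n-u)\|\leq C\delta\,,\qquad\|u_n-u\|\leq Cn\delta\,.
\end{equation}
The last estimate follows from the inverse inequality for piecewise linear functions.

(a) Choose $b$ with $\|\xdag\|_\infty<b<1/\sqrt{30}$. Let $\Phi\in C^2(\R)$ agree with $\Psi$ on $[-g(b),g(b)]$ and have constant second derivative outside this interval. By \eqref{Psi}, $\gamma\leq\Phi''\leq1$ for some $\gamma>0$. Let $u$ minimize $\int\Phi(u)$ over $X_n$ subject to $\|Vu-\ydel\|\leq\tau_1\delta$. The point $u_n$ is strictly feasible, and the unconstrained minimizer $0$ is infeasible for small $\delta$. Hence $\|e\|=\tau_1\delta$, and for some $\lambda>0$
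\begin{equation}\label{KKT}
\lambda\,\Phi'(u)=P_nV^*e\,.
\end{equation}
The usual Bregman estimate, cf.\ \cite{BO04}, gives
\[
\begin{aligned}
\tfrac\gamma2\|u-\udag\|^2&\leq\int\bigl(\Phi(u_n)-\Phi(\udag)\bigr)-\langle v^\dagger,V(u-\udag)\rangle\\
&\leq\tfrac12\|u_n-\udag\|^2+\langle v^\dagger,V(u_n-u)\rangle\leq C\delta\,.
\end{aligned}
\]
From \eqref{basic} and \eqref{KKT} we then obtain
\[
c\delta^2\leq\lambda\langle\Phi'(u),u_n-u\rangle\leq\lambda\bigl(\|u-\udag\|\,\|u_n-u\|+\|v^\dagger\|\,\|V(u_n-u)\|\bigr)\leq C\lambda\delta\,.
\]
Thus $\|e\|/\lambda\leq C$, and $f=V^*(e/\lambda-v^\dagger)$ is bounded in $H^1$. By \eqref{KKT} also $\|f\|\leq\|\Phi'(u)-\Phi'(\udag)\|+C/n\leq C\sqrt\delta$. Interpolation gives $\|f\|_\infty\leq C\delta^{1/4}$, so that for small $\delta$
\[
\|\Phi'(u)\|_\infty\leq\|\Phi'(\udag)\|_\infty+C\delta^{1/4}<\Phi'(g(b))\,.
\]
Hence $|u|<g(b)$, and in this range $\Phi=\Psi$. It follows that $x=g^{-1}(u)$ satisfies \eqref{FOt}, and satisfies \eqref{SOt} strictly for $h\neq0$. Finally, $g'\geq1$ gives $\|x-\xdag\|\leq\|u-\udag\|\leq C\sqrt\delta$.

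(b) By \eqref{basic} we have $\|x-\xdag\|\leq\|u-\udag\|\leq Cn\delta+C/n\leq Cn\delta$. For the lower bound, insert $h=u_n-u$ into \eqref{FOt}. The first function in \eqref{Psi} has Lipschitz constant $1$ in $s$, so \eqref{basic} yields
\begin{equation}\label{lamlow}
c\delta^2\leq\lambda\bigl(\|x-\xdag\|\,\|h\|+\|v^\dagger\|\,\|Vh\|\bigr)\leq C\lambda\delta\,\bigl(n\|x-\xdag\|+1\bigr)\,.
\end{equation}
By \eqref{Psi} and Chebyshev's inequality there are $c_0,\gamma>0$ and $\mu\in(0,1)$, depending only on $\xdag$, such that $\|x-\xdag\|\leq c_0$ implies $\Psi''(u)\leq-\gamma$ on a set of measure at least $\mu$. If $\|x-\xdag\|>c_0$, there is nothing to prove. Otherwise $\Psi''(u)\leq-\gamma$ on at least $\mu n$ cells, and $\mu n\geq2$ if $\delta_0$ is small. Two of these cells, $J$ and $J'$, lie in a common interval of length at most $3/(\mu n)$. For $h=1_J-1_{J'}$, the function $Vh$ is supported in that interval and bounded by $1/n$. Now \eqref{SOt} gives
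\[
\frac{2\gamma\lambda}n\leq\frac3{\mu n^3}\,,\quad\mbox{ that is, }\quad\lambda\leq\frac C{n^2}\,.
\]
Together with \eqref{lamlow} this shows $n^2\delta\leq C_1(n\|x-\xdag\|+1)$. For $N\geq2C_1$ we conclude that $\|x-\xdag\|\geq n\delta/(2C_1)$.

(c) Let $m=\lfloor(\tau_1-1)n\delta/(4\|\udag\|_\infty)\rfloor$. For large $N$ and small $\delta_0$ we have $1\leq m\leq n$. Group the cells into blocks of $m$ consecutive cells, the last block possibly being shorter. Let $\tilde u\in X_n$ be supported on the first cell of each block and have the same integral over each block as $\udag$. Then $|V\tilde u-y|\leq2m\|\udag\|_\infty/n$, and hence $\|V\tilde u-\ydel\|<\tau_1\delta$. The function $\tilde x=g^{-1}(\tilde u)$ is bounded by $Cm^{1/3}$ and supported on a set of measure at most $2/m$. Its residual is smaller than that of $x$, so it is infeasible for \eqref{Ivanov}. Therefore $\|x\|^2\leq\rho<\|\tilde x\|^2\leq Cm^{-1/3}\leq C(n\delta)^{-1/3}$.
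\end{proof}

\begin{remark}
The upper bound in (b) uses only $x\in X_n$ and the bound on the residual. Above the critical amplitude, therefore, the fixed points in (b) converge to $\xdag$ if and only if $n\delta\to0$, which is the regime in which discretization alone regularizes the problem. Below it, the fixed points in (a) converge uniformly in $n$. By (c), however, they are not quasisolutions once $n\delta$ is large and $\delta$ is small. In that regime, \eqref{iter} with \eqref{dp} can reconstruct $\xdag$ only by converging to a point that is not a global minimizer of \eqref{Ivanov}.
\end{remark}

\end{document}
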